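\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Optimal Error Constant for Noisy Recovery\\ by Reweighted L1-Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $s$-sparse signal can be estimated by $\ell_1$-minimization from few linear measurements with noise of norm at most $\e$, and reweighting often improves the estimate. Needell bounded the limiting error of the reweighted method by about $4\e$, assuming that the restricted isometry constant $\delta$ of order $2s$ is below $\sqrt2-1$ and that every nonzero coordinate exceeds a multiple of $\e$. We show that for every $\delta<1/\sqrt2$ one reweighting gives error at most $2\e/\sqrt{1-\delta}$, provided the nonzero coordinates exceed a multiple of $\e/\sqrt s$. This error constant is the best possible for the method. There is a critical value $\delta_*\in(0.6,0.64]$ below which no assumption on the coordinates is needed, and above which our assumption is necessary up to a factor of $3$. We also determine the exact worst-case constant of standard $\ell_1$-minimization. It equals $2/\sqrt{1-\delta}$ below $\delta_*$ and is strictly larger above $\delta_*$.
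\end{abstract}

\section{Introduction}

In compressed sensing one seeks a signal $x\in\R^d$ from measurements $u=\Phi x+e$, where $\Phi$ is an $m\times d$ matrix, typically with $m\ll d$, and the noise obeys $\|e\|_2\le\e$. The signal is called \emph{$s$-sparse} if the number $\|x\|_0$ of its nonzero coordinates is at most $s$. We write $v_J$ for the vector that agrees with $v$ on an index set $J$ and vanishes elsewhere, and $x_s$ for a best $s$-sparse approximation of $x$. The usual hypothesis on $\Phi$ is due to Cand\`es and Tao~\cite{CT}.

\begin{definition}
Let $0<\delta<1$. The matrix $\Phi$ satisfies the restricted isometry condition with parameters $(2s,\delta)$ if
$$
(1-\delta)\|v\|_2^2\le\|\Phi v\|_2^2\le(1+\delta)\|v\|_2^2\qquad\text{whenever }\|v\|_0\le 2s.
$$
A \emph{$\delta$-instance} consists of such a matrix, a nonzero $s$-sparse signal $x$, a number $\e>0$, and measurements $u=\Phi x+e$ with $\|e\|_2\le\e$. The integers $m,d,s$ are arbitrary. We always write $S=\supp x$ and $\mu=\min_{i\in S}|x_i|$.
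\end{definition}

A natural benchmark is the computationally intractable problem
\begin{equation*}\tag{$L_0$}
\min_{v\in\R^d}\|v\|_0\quad\text{subject to}\quad\|\Phi v-u\|_2\le\e .
\end{equation*}
If $\hat x$ solves it, then $\hat x-x$ is $2s$-sparse and $\|\Phi(\hat x-x)\|_2\le2\e$. Hence $\|x-\hat x\|_2\le C_0(\delta)\e$, where
$$
C_0(\delta)=\frac{2}{\sqrt{1-\delta}} .
$$
In practice one solves the convex problem
\begin{equation*}\tag{$L_1$}
\min_{v\in\R^d}\|v\|_1\quad\text{subject to}\quad\|\Phi v-u\|_2\le\e .
\end{equation*}
Its stability was proved by Cand\`es, Romberg and Tao~\cite{CRT}, and Cand\`es~\cite{Can} obtained it for $\delta<\sqrt2-1$. Davies and Gribonval~\cite{DG} showed that the range of $\delta$ cannot extend past $1/\sqrt2$. Cai and Zhang reached this limit. For sparse signals their result is as follows.

\begin{theorem}[$\ell_1$-minimization, from {\cite[Theorem 2.1]{CZ}}]\label{thm:CZ}
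In a $\delta$-instance with $\delta<1/\sqrt2$, every solution $\hat x$ of $(L_1)$ satisfies
$$
\|x-\hat x\|_2\le\frac{2\sqrt{2(1+\delta)}}{1-\sqrt2\,\delta}\,\e .
$$
\end{theorem}

Sharp ranges of $\delta$ are now also known for the penalized form of the problem~\cite{RZ}. Our concern is the size of the error. The constant in Theorem~\ref{thm:CZ} is unbounded near $1/\sqrt2$, while $C_0(\delta)<3.7$ on the whole range. We will see how much of this gap is real, and when reweighting closes it.

\section{Reweighted $\ell_1$-minimization}

Cand\`es, Wakin and Boyd~\cite{CWB} proposed to solve a sequence of weighted problems, in which coordinates that were large in one solution are penalized less in the next. We allow the stability parameter to depend on the step.

\bigskip
\noindent\textsc{Reweighted $\ell_1$-minimization}

\nopagebreak
\noindent\fbox{\parbox{0.96\linewidth}{
\textsc{Input:} Measurements $u$, noise parameter $\e$, stability parameters $a_1,a_2,\ldots>0$.

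\textsc{Output:} Estimates $\hat x^{(1)},\hat x^{(2)},\ldots$

\smallskip
Start from $w_1=\dots=w_d=1$. For $k=1,2,\ldots$, let $\hat x^{(k)}$ be any solution of
\begin{equation*}\tag{$WL_1$}
\min_{v\in\R^d}\sum_{i=1}^d w_i|v_i|\quad\text{subject to}\quad\|\Phi v-u\|_2\le\e,
\end{equation*}
and then set $w_i=1/(|\hat x^{(k)}_i|+a_k)$.
}}
\bigskip

Thus $\hat x^{(1)}$ solves $(L_1)$, and $\hat x^{(2)}$ is the result of one reweighting. The guarantee that we improve is due to Needell. We state it with its constants written out.

\begin{theorem}[Reweighted $\ell_1$, from~\cite{Nee}]\label{thm:N}
Consider a $\delta$-instance with $\delta<\sqrt2-1$ and $\mu\ge 8\sqrt{1+\delta}\,\e/(1-(1+\sqrt2)\delta)$. If $a_k\to0$, then the limiting error of the reweighted method is at most
$$
\frac{4\sqrt{1+\delta}}{1+(\sqrt2-1)\delta}\,\e .
$$
\end{theorem}

An error bound for a greedy variant was later given in~\cite{ZLAA}. Weights that come from a given estimate of the support are analyzed under restricted isometry conditions in~\cite{FMSY,NSW,CL}. Among these, Chen and Li~\cite{CL} extend Theorem~\ref{thm:CZ}; their noise constant is at least $2\sqrt{2(1+\delta)}/(1-\delta)$, however accurate the estimate. In other settings, a modified two-step scheme improves recovery thresholds for Gaussian matrices and suitable random signals~\cite{KXAH}, and multi-stage reweighting reduces the bias of penalized regression~\cite{TZ}.

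\section{Main Results}

For $\delta<1/\sqrt2$, let $C_1(\delta)$ be the supremum of $\|x-\hat x\|_2/\e$ over all $\delta$-instances and all solutions $\hat x$ of $(L_1)$. This is the true worst-case constant of the standard method. Put
$$
\delta_*=\sup\{\delta<1/\sqrt2:\ C_1(\delta)=C_0(\delta)\}.
$$
Theorem~\ref{thm:l1} below determines $C_1$, and shows that $C_1(\delta)\le2/(1-\sqrt2\delta)$ and $0.6<\delta_*\le0.64$. We begin with the main theorem, which concerns sparse signals.

\begin{theorem}[Reweighted $\ell_1$, Sparse Case]\label{thm:main}
Consider a $\delta$-instance with $\delta<1/\sqrt2$. Let $k\ge1$ and $\eta=C_1(\delta)\e/\sqrt s$. Then
\begin{equation}\label{eq:main}
\|x-\hat x^{(k+1)}\|_2\le\frac{2\e}{\sqrt{1-\delta}}
\end{equation}
under any one of the following assumptions.
\begin{itemize}
\item[(a)] $\mu\ge3\eta$, all of $a_1,\dots,a_k$ are at least $\eta$, and $a_k\le\mu/2$.
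\item[(b)] $\mu\ge2C_1(\delta)\e$ and $a_k\le\mu/2$.
\item[(c)] $\delta<\delta_*$, and all of $a_1,\dots,a_k$ are at least $B(\delta)\e/\sqrt s$. Here $B(\delta)$ is finite and depends only on $\delta$. For $\delta\le1/2$ one may take $B(\delta)=12$.
\end{itemize}
If $\delta<\delta_*$, the requirement $a_k\le\mu/2$ can be dropped from (a) and (b).
\end{theorem}

\medskip\noindent\emph{Remarks.}

{\bf 1.} The parameters can be chosen without knowing $\mu$ or the exact value of $C_1$. For example, take every $a_k$ equal to
$$
a=\frac{2\e}{(1-\sqrt2\delta)\sqrt s}.
$$
By (a), if $\mu\ge3a$ then every iterate after the first obeys~\eqref{eq:main}.

{\bf 2.} Part (b) covers $a_k\to0$ and contains Theorem~\ref{thm:N}. Indeed, the hypotheses of that theorem give $\delta<\delta_*$ and $\mu\ge4C_0(\delta)\e=4C_1(\delta)\e$. On its range of $\delta$, its error constant is at least $4$, while ours is below $2.62$.

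{\bf 3.} Part (c) makes no assumption on $\mu$.

\medskip
To compare the reweighted method with the standard one we need the value of $C_1$. It is given by an extremal problem in the plane. From now on $L=1+\delta$.

\begin{definition}\label{def:conf}
Let $0<\delta<1$ and $\omega>0$. A \emph{$(\delta,\omega)$-configuration} consists of a number $c\in(0,1]$, a symmetric $2\times2$ matrix $W$ with $0\preceq W\preceq2\delta I$, a vector $q=(-q_1,q_2)$ with $0<q_1\le\omega q_2$, and a nonzero vector $z=(z_1,z_2)$ with $z_1,z_2\ge0$, such that $P=L\diag(1,c)-W$ satisfies
\begin{equation}\label{eq:conf}
P\succeq qq^T,\qquad z^TPz+2q^Tz\le0 .
\end{equation}
Its \emph{value} is $V=(z_1^2+cz_2^2)^{1/2}$. We denote the supremum of the values by $K(\delta,\omega)$.
\end{definition}

\begin{theorem}[Standard $\ell_1$, Exact Constant]\label{thm:l1}
For $0<\delta<1/\sqrt2$,
$$
C_1(\delta)=\max\{C_0(\delta),K(\delta,1)\}\le\frac{2}{1-\sqrt2\,\delta}.
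$$
We have $0.6<\delta_*\le0.64$, with $C_1(\delta)=C_0(\delta)$ for $\delta<\delta_*$ and $C_1(\delta)>C_0(\delta)$ for $\delta>\delta_*$. Moreover,
\begin{equation}\label{eq:limit}
\lim_{\delta\uparrow1/\sqrt2}(1-\sqrt2\,\delta)\,C_1(\delta)=2^{-1/4}\Big(\frac{\sqrt5-1}{2}\Big)^{5/2}=0.2525\ldots
\end{equation}
\end{theorem}

\begin{theorem}[Sharpness]\label{thm:sharp}
Fix $\e>0$.
\begin{itemize}
\item[(i)] For all $\delta$, $s$ and $\mu>C_0(\delta)\e/\sqrt s$, there is a $\delta$-instance with these $s$ and $\mu$ in which every iterate has error exactly $C_0(\delta)\e$, for every choice of the $a_k$.
\item[(ii)] Let $\delta_*<\delta<1/\sqrt2$ and $0<C<C_1(\delta)$. There is a $\delta$-instance with $\mu>C\e/\sqrt s$ in which every iterate has error greater than $C\e$, for every choice of the $a_k$. With the same $\Phi$ and $s$, there are also $\delta$-instances with arbitrarily large $\mu$ in which $\hat x^{(1)}$ has error greater than $C\e$.
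\end{itemize}
\end{theorem}

By (i), the constant in~\eqref{eq:main} cannot be lowered by taking more steps or stronger signals. By (ii), for each $\delta>\delta_*$ the factor $3$ in (a) cannot be replaced by any number below $1$. Since $C_1$ is unbounded, (ii) also shows that at $\delta=1/\sqrt2$ no assumption of the form $\mu\ge C'\e/\sqrt s$ gives an error bound proportional to $\e$.

These results say when reweighting lowers the worst-case error. Below $\delta_*$, and so on the entire range of Theorem~\ref{thm:N}, it does not, because the standard method already has the constant $C_0(\delta)$. Above $\delta_*$, on signals with $\mu\ge3\eta$, one reweighting with $a_1=\eta$ lowers the worst-case constant from exactly $C_1(\delta)$ to exactly $C_0(\delta)$.

As in~\cite{Nee}, an arbitrary signal can be handled by counting its tail as noise.

\begin{theorem}[Reweighted $\ell_1$]\label{thm:arb}
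Let $\Phi$ satisfy the restricted isometry condition with parameters $(2s,\delta)$, where $\delta<1/\sqrt2$. Let $x\ne0$ be arbitrary and $u=\Phi x+e$ with $\|e\|_2\le\e$. Run the algorithm with a positive noise parameter
$$
\e_0\ge\e+\sqrt{1+\delta}\,\Big(\|x-x_s\|_2+\frac{\|x-x_s\|_1}{\sqrt s}\Big).
$$
If one of (a), (b), (c) holds with $x_s$ and $\e_0$ in place of $x$ and $\e$, then
$$
\|x-\hat x^{(k+1)}\|_2\le\frac{2\e_0}{\sqrt{1-\delta}}+\|x-x_s\|_2 .
$$
\end{theorem}

\subsection{Proofs}

We follow the plan of~\cite{Nee}, which is to analyze one weighted problem and then iterate. The analysis of one problem is different. The arguments of~\cite{Can,CZ,Nee} use that the minimizer is feasible and has no larger objective than $x$. We use its full optimality conditions, as is done in~\cite{FTZ} to bound the sparsity of Lasso solutions. The random support in the first lemma is a weighted form of the sparse representation of a polytope in~\cite{CZ}.

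\begin{lemma}[Single weighted $\ell_1$-minimization]\label{lem:step}
Consider a $\delta$-instance and positive weights such that
\begin{equation}\label{eq:ratio}
\|w_S\|_2\le\omega\|w_J\|_2\qquad\text{for all }J\subset S^c\text{ with }|J|=s .
\end{equation}
Then every solution $\hat x$ of $(WL_1)$ satisfies $\|x-\hat x\|_2\le\max\{C_0(\delta),K(\delta,\omega)\}\,\e$.
\end{lemma}

\begin{IEEEproof}
By scaling, let $\e=1$. Put $h=\hat x-x$ and $\Omega=\supp\hat x\setminus S$. If $|\Omega|\le s$, then $h$ is $2s$-sparse and $\|\Phi h\|_2\le2$, so $\|h\|_2\le C_0(\delta)$. Suppose that $|\Omega|>s$. We construct a configuration of value at least $\|h\|_2$.

\emph{Optimality conditions.} There is a unit vector $r$ such that $g=\Phi^Tr$ is a positive multiple of a subgradient of the objective at $\hat x$, and $\|\Phi h+r\|_2\le1$. To see this, note that all these subgradients are nonzero, since $\hat x\neq0$. If the constraint is strictly feasible, its Karush--Kuhn--Tucker multiplier is therefore positive. Then $r=u-\Phi\hat x$ works, because $\Phi h+r=e$. Otherwise $\Phi x$ is the point of the range of $\Phi$ nearest to $u$, and the feasible set is $x+\ker\Phi$. Then $\Phi h=0$ and some subgradient lies in the range of $\Phi^T$, so we normalize a preimage of it. In both cases, for some $\lambda>0$,
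\begin{equation}\label{eq:kkt}
|g_i|\le\lambda w_i\ \ (i\in S),\qquad g_j=\lambda w_j\sgn h_j\ \ (j\in\Omega),\qquad \|\Phi h\|_2^2+2\langle g,h\rangle\le0 .
\end{equation}

\emph{A random support.} Since $|\Omega|>s$, by continuity there is $\tau>0$ such that the numbers $\pi_j=\min\{1,h_j/(\tau g_j)\}$, $j\in\Omega$, sum to $s$. The vertices of $\{\pi\in[0,1]^\Omega:\sum_j\pi_j=s\}$ are indicators of $s$-element sets. So there is a random set $J\subset\Omega$ with $|J|=s$ and $\Pr(j\in J)=\pi_j$. Define
$$
Q=g_{S\cup J},\qquad y=h-\tau\E Q,\qquad N^2=\E\|Q\|_2^2=\langle g,\E Q\rangle>0 .
$$
For $j\in\Omega$ we have $y_j=0$ if $\pi_j<1$, and $y_jg_j\ge0$ if $\pi_j=1$. In particular, almost surely $\supp y\subset S\cup J$ and $\langle y,Q\rangle=\langle y,g\rangle$. By~\eqref{eq:kkt}, $\langle g,y\rangle=\langle g,h\rangle-\tau N^2<0$. We may thus set
$$
v_1=\frac{y}{\|y\|_2},\qquad q_1=-\langle g,v_1\rangle>0 .
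$$
The coordinates outside $S$ contribute nonnegatively to $\langle g,y\rangle$, so $q_1\le\|g_S\|_2$. Put $q_2=(N^2-q_1^2)^{1/2}$. By~\eqref{eq:ratio} and~\eqref{eq:kkt},
$$
q_2^2\ge\E\|g_J\|_2^2\ge\|g_S\|_2^2/\omega^2\ge q_1^2/\omega^2 .
$$

\emph{Passing to the plane.} Let $U=(Q+q_1v_1)/q_2$ and $v_2=\E U$. Then $U\perp v_1$ almost surely, $\E\|U\|_2^2=1$, and $\langle g,v_2\rangle=q_2$. Also
$$
h=z_1v_1+z_2v_2,\qquad z_1=\|y\|_2-\tau q_1,\quad z_2=\tau q_2>0 .
$$
Let $q=(-q_1,q_2)$. Since $q^Tz=\langle g,h\rangle\le0$, we have $z_1>0$. Let $P$ be the Gram matrix of $\Phi v_1,\Phi v_2$. For $t\in\R^2$ we have $q^Tt=\langle r,\Phi(t_1v_1+t_2v_2)\rangle$, so $P\succeq qq^T$ by the Cauchy--Schwarz inequality. The second condition in~\eqref{eq:conf} is the last inequality of~\eqref{eq:kkt}.

It remains to find $c$ and $W$. Put $\kappa=\E\|\Phi(U-v_2)\|_2^2$. The vector $t_1v_1+t_2U$ is supported in $S\cup J$, and
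$$
\E\|t_1v_1+t_2U\|_2^2=\|t\|_2^2,\qquad \E\|\Phi(t_1v_1+t_2U)\|_2^2=t^TPt+\kappa t_2^2 .
$$
By the restricted isometry condition, $W=LI-P-\diag(0,\kappa)$ satisfies $0\preceq W\preceq2\delta I$. Next let $(J',U')$ be an independent copy of $(J,U)$. The difference $U-U'$ is supported in $J\cup J'$, so it is $2s$-sparse and
$$
\kappa=\tfrac12\E\|\Phi(U-U')\|_2^2\le\tfrac L2\E\|U-U'\|_2^2=L(1-\|v_2\|_2^2).
$$
Hence $c=1-\kappa/L$ satisfies $0<\|v_2\|_2^2\le c\le1$, and $P=L\diag(1,c)-W$. We have obtained a configuration, and $\|h\|_2^2=z_1^2+\|v_2\|_2^2z_2^2\le z_1^2+cz_2^2$.
\end{IEEEproof}

\medskip
The next four lemmas concern only the planar problem. Call a configuration \emph{reduced} if $q_1=\omega q_2$ and $W=\nu\nu^T$ for a vector $\nu$ with $0\le\nu_2\le\omega\nu_1$.

\begin{lemma}\label{lem:red}
For every $(\delta,\omega)$-configuration there is a reduced one with the same value.
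\end{lemma}

\begin{IEEEproof}
Let $\tau=q_1/(\omega q_2)\le1$ and $\Lambda=\diag(1,\tau)$. Replace $(c,W,q,z)$ by $(\tau^2c,\Lambda W\Lambda,\Lambda q,\Lambda^{-1}z)$. This turns $P$ into $\Lambda P\Lambda$, preserves all the conditions and the value, and gives $q_1=\omega q_2$.

Next take a unit vector $n\perp z$, and subtract from $W$ the largest multiple of $nn^T$ that leaves it positive semidefinite. This can only increase $P$, and it does not change $z^TPz$. Now $W$ is singular, so $W=\nu\nu^T$. If $\nu=0$ we are done.

Otherwise let $\Gamma$ be the set of lines through the origin whose angle with the first axis lies in $[0,\varphi_0]$, where $\varphi_0=\arctan\omega$. The line $\R z$ belongs to $\Gamma$ because $q^Tz\le0$. The quadratic form of $H=L\diag(1,c)-qq^T$ at $(\cos\varphi,\sin\varphi)$ is
$$
L-L(1-c)\sin^2\varphi-\|q\|_2^2\sin^2(\varphi-\varphi_0).
$$
This is a constant plus a sinusoid. Its derivative is positive at $0$ and nonpositive at $\varphi_0$. So the eigenline $\mathcal E$ of the larger eigenvalue of $H$ belongs to $\Gamma$.

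Let $\vartheta\in[0,\pi/2]$ be the angle between $\mathcal E$ and $\R\nu$. Turn $\mathcal E$ towards $\R z$ through the angle $\vartheta$, stopping early if $\R z$ is reached. The resulting line is in $\Gamma$. Let $\nu'$ be the vector on it with nonnegative entries and length $\|\nu\|_2$. By the triangle inequality for angles between lines, $|z^T\nu'|\ge|z^T\nu|$. So replacing $\nu$ by $\nu'$ preserves the second condition in~\eqref{eq:conf}. Furthermore,
$$
\det(H-\nu\nu^T)=\det H-\|\nu\|_2^2\big(\lambda_{\min}(H)\cos^2\vartheta+\lambda_{\max}(H)\sin^2\vartheta\big).
$$
The replacement does not increase $\vartheta$. It therefore preserves the trace of $H-\nu\nu^T\succeq0$ and does not decrease its determinant. So the first condition is preserved too.
\end{IEEEproof}

\begin{lemma}\label{lem:mono}
The ratio $K(\delta,\omega)/C_0(\delta)$ is nondecreasing in $\delta$ and in $\omega$. If $\delta<\delta'$ and $K(\delta',1)\le C_0(\delta')$, then $K(\delta,\omega)\le C_0(\delta)$ for some $\omega>1$.
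\end{lemma}

\begin{IEEEproof}
Monotonicity in $\omega$ follows from the definition. For $\delta<\delta'$ put $L'=1+\delta'$, $t=(1-\delta')/(1-\delta)$ and $\theta=tL/L'<1$. Let $\lambda\ge1$, and take a $(\delta,\lambda\omega)$-configuration of value $V$ with
\begin{equation}\label{eq:lam}
\lambda^2\big(c+\theta(1-c)\big)\le1 .
\end{equation}
With $\Lambda=\diag(1,\lambda)$, define
$$
c'=1-\theta\lambda^2(1-c),\quad W'=L'I-t\Lambda(LI-W)\Lambda,\quad q'=\sqrt t\,\Lambda q,\quad z'=\Lambda^{-1}z/\sqrt t .
$$
By~\eqref{eq:lam}, $\lambda^2c\le c'\le1$ and $\theta\lambda^2\le1$. Hence $(1-\delta')I\preceq t\Lambda(LI-W)\Lambda\preceq L'I$. Also $L'\diag(1,c')-W'=t\Lambda P\Lambda$. So this is a $(\delta',\omega)$-configuration, and its value is at least $V/\sqrt t=VC_0(\delta')/C_0(\delta)$. For $\lambda=1$ condition~\eqref{eq:lam} always holds, which proves monotonicity in $\delta$.

Suppose that the last assertion fails. Then for each $j\ge1$ there is a $(\delta,1+1/j)$-configuration of value greater than $C_0(\delta)$. It must violate~\eqref{eq:lam} with $\lambda=1+1/j$, so $c\to1$ along the sequence. In any configuration, \eqref{eq:conf} gives $z^TPz\le-2q^Tz\le2(z^TPz)^{1/2}$, so all three quantities are at most $4$. Since $(1-\delta-L(1-c))I\preceq P\preceq LI$, the sequence is bounded. A subsequential limit satisfies $P\succeq(1-\delta)I$, $P\succeq qq^T$, $0\le q_1\le q_2$, $z_2\ge0$, and
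$$
4\le(1-\delta)\|z\|_2^2\le z^TPz\le-2q^Tz\le4 .
$$
Equality holds throughout. Thus $z$ lies in the kernels of $P-(1-\delta)I$ and $P-qq^T$, and $(1-\delta)z=Pz=-2q$. The second coordinate forces $q_2=0$. Then $q=0$, contradicting $q^Tz=-2$.
\end{IEEEproof}

\medskip
To estimate $K$ we use the notation
$$
A=\sqrt{\frac{2\delta}{1-\delta}},\qquad p=2\sqrt\omega\Big(\frac{1-\delta}{1+\delta}\Big)^{1/4},\qquad p_0=2\big(\sqrt{1+\omega^2}-1\big)^{1/2},\qquad \chi(y)=1-\frac{y}{\sqrt{1+y^2}} .
$$
Note that $1+A^2=L/(1-\delta)$, so $LC_0(\delta)^2=4+4A^2$. The function $\chi$ is decreasing and $1$-Lipschitz on $\R$, with values in $(0,2)$.

\begin{lemma}\label{lem:one}
(i) Let $\omega\le5/4$ and $p>p_0$. If a $(\delta,\omega)$-configuration has value $V>C_0(\delta)$, then for some $\xi\in(0,1)$,
\begin{equation}\label{eq:one}
LV^2\le4+\frac{A^2}{\xi^2}\chi(RT_\xi)^2,\qquad\text{where}\quad R=\frac{\sqrt{A^2+\xi^2}}{\xi},\quad T_\xi=p(1-\xi^2)^{1/4}-p_0 .
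\end{equation}

(ii) Let $c\in(0,1]$, $\phi\in(0,\pi/2)$ and $R>1$. Put $b=(1-c)\sin^2\phi$ and $T=\tan(\phi-\arctan\sqrt c)$. If $(1-R^{-2})(1-b)\le2\delta/L$ and $R\chi(RT)\tan\phi\ge1$, then
$$
LK(\delta,1)^2\ge R^2\chi(RT)^2+\frac1{1+R^2T^2}.
$$
\end{lemma}

\begin{IEEEproof}
(i) By Lemma~\ref{lem:red} we may assume that the configuration is reduced. Let $D=\sqrt L\diag(1,\sqrt c)$, so that $LV^2=\|Dz\|_2^2$. Write $D^{-1}\nu=\sqrt\sigma f_1$ with $f_1=(\cos\phi,\sin\phi)$ and $0\le\phi<\pi/2$, and let $f_2=(-\sin\phi,\cos\phi)$. Put
$$
\psi=\arctan(\omega\sqrt c),\qquad T=\tan(\phi-\psi),\qquad b=(1-c)\sin^2\phi .
$$
Then $G=D^{-1}PD^{-1}=I-\sigma f_1f_1^T$, so $\sigma\le1$. The vector $D^{-1}q$ is a positive multiple of $(-\sin\psi,\cos\psi)$, and hence of $Tf_1+f_2$. The condition $\|\nu\|_2^2\le2\delta$ reads
\begin{equation}\label{eq:sig}
\sigma(1-b)\le\frac{2\delta}{L}=\frac{A^2}{1+A^2}.
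\end{equation}

We first bound $T$ from below. Let $t=\tan\psi$ and $Y=\omega\sqrt{1-c}\,\cos\psi$. The addition formula for $\sin\phi$ gives $t+T\ge0$ and
\begin{equation}\label{eq:id}
\omega\sqrt b=\frac{Y(t+T)}{\sqrt{1+T^2}} .
\end{equation}
Moreover,
$$
1+\omega^2=(1+t^2)(1+Y^2)=(1+tY)^2+(t-Y)^2=(1-tY)^2+(t+Y)^2 .
$$
With $\beta=\sqrt{1+\omega^2}-1<1$, it follows that $tY\le\beta$, and then that $(t+Y)^2\le(1+\beta)^2-(1-\beta)^2=p_0^2$. By~\eqref{eq:id} and the arithmetic-geometric mean inequality,
\begin{equation}\label{eq:T}
2\sqrt\omega\,b^{1/4}\le Y+t+T\le p_0+T .
\end{equation}

If $\sigma=1$, then $P\succeq qq^T$ forces $T=0$, while~\eqref{eq:sig} and~\eqref{eq:T} give $T\ge p-p_0>0$. So $\sigma<1$. Set
$$
R=(1-\sigma)^{-1/2},\qquad \zeta=G^{1/2}Dz,\qquad \rho=G^{-1/2}D^{-1}q .
$$
Then $\rho$ is a positive multiple of $RTf_1+f_2$, and~\eqref{eq:conf} is equivalent to $\|\zeta+\rho\|_2\le\|\rho\|_2\le1$. Thus $\|\zeta\|_2\le2$ and $\langle\zeta,f_1\rangle\le\|\rho\|_2-\langle\rho,f_1\rangle\le\chi(RT)$. Also $\langle\zeta,f_1\rangle=\langle Dz,f_1\rangle/R\ge0$. Therefore
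$$
LV^2=\|\zeta\|_2^2+(R^2-1)\langle\zeta,f_1\rangle^2\le4+(R^2-1)\chi(RT)^2 .
$$
Since $LV^2>4+4A^2$ and $0<\chi<2$, we can write $R^2-1=A^2/\xi^2$ with $\xi\in(0,1)$. Then $1/\sigma=1+\xi^2/A^2$, and~\eqref{eq:sig} becomes $b\ge(1-\xi^2)/(1+A^2)$. By~\eqref{eq:T}, $T\ge T_\xi$, which proves~\eqref{eq:one}.

(ii) Reverse these substitutions with $\omega=1$ and $\sigma=1-R^{-2}$. Let $\rho$ be the unit vector in the direction of $RTf_1+f_2$, and let $\zeta=f_1-\rho$. Then~\eqref{eq:conf} and~\eqref{eq:sig} hold, $q_1=q_2>0$, and
$$
Dz=R\chi(RT)f_1-(1+R^2T^2)^{-1/2}f_2 .
$$
Both entries of this vector are nonnegative, because $R\chi(RT)\tan\phi\ge1$. Its squared norm is the stated bound.
\end{IEEEproof}

\begin{lemma}\label{lem:est}
The function $K$ has the following properties.
\begin{itemize}
\item[(i)] $K(\delta,\omega)\le C_0(\delta)$ for $(\delta,\omega)=(1/\sqrt2,3/4)$, for $(\delta,\omega)=(1/2,5/4)$, and for $\omega=1$ and some $\delta>0.6$.
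\item[(ii)] $K(0.64,1)>C_0(0.64)$.
\item[(iii)] $K(\delta,1)\le2/(1-\sqrt2\delta)$ for $\delta<1/\sqrt2$, and~\eqref{eq:limit} holds with $K(\delta,1)$ in place of $C_1(\delta)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(i) We show that $K(\delta,\omega)\le C_0(\delta)$ whenever $\omega\le5/4$ and
\begin{equation}\label{eq:crit}
p_0/p\le0.915,\qquad 2pA\ge4.8,\qquad 2p\sqrt{1+A^2}\le6 .
\end{equation}
This suffices, by continuity in $\delta$ and the following values, rounded to three decimals.
$$
\begin{array}{c|ccc}
(\delta,\omega)&p_0/p&2pA&2p\sqrt{1+A^2}\\ \hline
(1/\sqrt2,\,3/4)&0.897&4.899&5.382\\
(1/2,\,5/4)&0.912&4.806&5.886\\
(3/5,\,1)&0.910&4.899&5.657
\end{array}
$$
By~\eqref{eq:one} it is enough to prove $\chi(RT_\xi)\le2\xi$ for all $\xi\in(0,1)$. The function $\chi$ takes the value $2\xi$ at $(1-2\xi)/(2\sqrt{\xi(1-\xi)})$, so the required inequality is
$$
2p\sqrt{A^2+\xi^2}\,\Big((1-\xi^2)^{1/4}-\frac{p_0}p\Big)\ge F(\xi),\qquad F(\xi)=(1-2\xi)\sqrt{\frac{\xi}{1-\xi}} .
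$$
By~\eqref{eq:crit} and the sign of $F$, it remains to show that $(1-\xi^2)^{1/4}-0.915$ is at least $F(\xi)/4.8$ for $\xi\le1/2$, and at least $F(\xi)/6$ for $\xi\ge1/2$. In both cases we use $(3/4)^{1/4}>0.93$.

Let $\xi\le1/2$. Concavity in $\xi^2$ gives $(1-\xi^2)^{1/4}\ge1-0.28\xi^2$. From
$$
(1+8\xi)^2(1-\xi)-25\xi=(1-2\xi)(1-8\xi+32\xi^2)\ge0
$$
we get $F(\xi)\le(1-2\xi)(1+8\xi)/5$. Hence
$$
(1-\xi^2)^{1/4}-0.915-\frac{F(\xi)}{4.8}\ge\frac{1.04-6\xi+9.28\xi^2}{24}>0,
$$
since the quadratic has negative discriminant.

Let $\xi\ge1/2$ and $t=\frac43(1-\xi^2)\in(0,1]$. Then $(1-\xi^2)^{1/4}\ge0.93-(1-t^{1/4})$, and
$$
1-t^{1/4}=\frac{1-t}{(1+t^{1/4})(1+t^{1/2})}\le\frac{1-t}{4\sqrt t}=-F(\xi)\frac{2\xi+1}{8\sqrt{3\xi(1+\xi)}}\le-\frac{F(\xi)}6 .
$$
The last step uses $(2\xi+1)^2\le\frac{16}3\xi(1+\xi)$, which holds for $\xi\ge1/2$.

(ii) Apply Lemma~\ref{lem:one}(ii) with $\delta=0.64$, $c=4/9$, $\tan\phi=3/4$ and $R^2=41$. Then $b=1/5$, $T=1/18$, $(1-R^{-2})(1-b)=32/41=2\delta/L$, and $\chi(RT)=1-\sqrt{41/365}>0.66$. Thus
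$$
LK(0.64,1)^2>41(0.66)^2+\frac{324}{365}>18.7>\frac{164}{9}=LC_0(0.64)^2 .
$$

(iii) Since $C_0(\delta)\le2/(1-\sqrt2\delta)$, part (i) and Lemma~\ref{lem:mono} settle $\delta\le0.6$. Let $0.6\le\delta<1/\sqrt2$, $\omega=1$ and $\Delta=p-p_0$. At $\delta=1/\sqrt2$ we have $p=p_0>1.28$, and $dp/d\delta=-p/(2(1-\delta^2))\le-1$ on our range. Therefore
\begin{equation}\label{eq:Delta}
\Delta\ge\frac{1-\sqrt2\delta}{\sqrt2},\qquad\text{and}\qquad \Delta\sqrt L\sim2^{1/4}(1-\sqrt2\delta)\quad\text{as }\delta\uparrow1/\sqrt2 .
\end{equation}
Let $\gamma=\max_{y\ge0}y\chi(y)$, attained at $y_*$. With $t=y/\sqrt{1+y^2}$ we have $y^2\chi(y)^2=t^2(1-t)/(1+t)$. This is largest when $t^2+t=1$, so $\gamma=((\sqrt5-1)/2)^{5/2}<0.31$.

In~\eqref{eq:one} we have $T_\xi\ge\Delta-p\xi^2$ and $A/\xi\le R$. Using $p\le\sqrt2$ and $A^2\le2+2\sqrt2$, we obtain
$$
\frac A\xi\chi(RT_\xi)\le R\chi(R\Delta)+pA\sqrt{A^2+\xi^2}\le\frac\gamma\Delta+8 .
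$$
As $\sqrt L\ge5/4$ and $C_0(\delta)<8$, it follows that
\begin{equation}\label{eq:up}
K(\delta,1)\le\frac{\gamma}{\Delta\sqrt L}+8 .
\end{equation}
By~\eqref{eq:Delta} and $1-\sqrt2\delta<0.16$, the right side is at most $(0.36+1.28)/(1-\sqrt2\delta)$. This proves the stated bound, and~\eqref{eq:up} also gives the upper half of the limit.

For the lower half, use Lemma~\ref{lem:one}(ii) with $c=\sqrt2-1$, choosing $\phi$ so that $b=(1-\delta)/L$. As $\delta\uparrow1/\sqrt2$, we have $\sin^2\phi\to c/(1+c)$, so $T\to0$. In~\eqref{eq:id} we now have $t=Y=p_0/2$ and $\sqrt b=p^2/4$. Hence $T=(p^2-p_0^2)/(2p_0)+O(T^2)$, and $T\sim\Delta$. Take $R=y_*/T$. For $\delta$ close to $1/\sqrt2$ both hypotheses of Lemma~\ref{lem:one}(ii) hold, and it gives $\sqrt L\,K(\delta,1)\ge\gamma/T$. Now apply~\eqref{eq:Delta}.
\end{IEEEproof}

\medskip
The last lemma shows that for $\omega=1$ nothing was lost in passing to the plane. As in the counterexamples of~\cite{DG,CZ}, the Gram matrix is a rank-one perturbation of a multiple of the identity. We use the following test for optimality, with $\e=1$.
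\begin{itemize}
\item[$(*)$] Suppose that $\Phi$ is injective, $r=u-\Phi\hat x$ is a unit vector, and $\Phi^Tr$ is a positive multiple of a subgradient of the objective of $(WL_1)$ at $\hat x$. Then $\hat x$ is the unique solution.
\end{itemize}
Indeed, if $v\ne0$ and $\hat x+v$ is feasible, then $2\langle\Phi^Tr,v\rangle\ge\|\Phi v\|_2^2>0$, so the objective is strictly larger at $\hat x+v$.

\begin{lemma}\label{lem:real}
If $\delta<1/\sqrt2$ and $0<C<K(\delta,1)$, then the instances described in Theorem~\ref{thm:sharp}(ii) exist.
\end{lemma}

\begin{IEEEproof}
Let $\e=1$, and take a reduced $(\delta,1)$-configuration of value $V>C$. It has $q^Tz<0$. Otherwise $z^TPz=0$ and $z$ could be scaled arbitrarily, contrary to Lemma~\ref{lem:est}(iii). Shrink $\nu$ slightly, and if $c$ is irrational increase it slightly to a rational number. These changes can only increase $P$, and they make it positive definite. Multiplying $z$ by a factor close to $1$ restores~\eqref{eq:conf}. We may therefore assume that $P\succ0$ and $c=s/n$ for positive integers $s\le n$, still with $V>C$.

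Let $d=s+n$, and split the indices into sets $S$ and $\Omega$ of sizes $s$ and $n$. Write $\one$ for the all-ones vector, and define
$$
v_1=\frac{\one_S}{\sqrt s},\qquad v_2=\frac{c\,\one_\Omega}{\sqrt s},\qquad \bar\nu=\frac{\nu_1\one_S+\nu_2\one_\Omega}{\sqrt s},\qquad g=\frac{q_1(\one_\Omega-\one_S)}{\sqrt s},\qquad M=LI-\bar\nu\bar\nu^T .
$$
The vectors $\bar\nu$ and $g$ lie in the span of $v_1,v_2$. In the basis $v_1,v_2$ the quadratic form of $M$ is $P$, and the linear form $\langle g,\cdot\rangle$ is $q$. On the orthogonal complement $M$ acts as $LI$. Hence $M\succ0$ and $M\succeq gg^T$. Let
$$
\Phi=\begin{pmatrix}g^T\\ (M-gg^T)^{1/2}\end{pmatrix},\qquad r=(1,0,\dots,0)^T,
$$
so that $\Phi^T\Phi=M$ and $\Phi^Tr=g$. Since $0\le\nu_2\le\nu_1$, the squares of any $2s$ entries of $\bar\nu$ sum to at most $\nu_1^2+\nu_2^2\le2\delta$. So $\Phi$ satisfies the restricted isometry condition with parameters $(2s,\delta)$.

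For $t\ge0$ put
$$
x=-(t+z_1)v_1,\qquad \hat x=-tv_1+z_2v_2,\qquad u=\Phi\hat x+r .
$$
Then $\|x-\hat x\|_2=V$, $\mu=(t+z_1)/\sqrt s$, and $\|u-\Phi x\|_2^2=z^TPz+2q^Tz+1\le1$. Thus we have a $\delta$-instance. By $(*)$, $\hat x$ is the unique solution of $(L_1)$. Letting $t$ grow gives the instances with large $\mu$.

Finally take $t=cz_2$. All entries of $\hat x$ then have the same magnitude. The updated weights are equal whatever the stability parameter, so every iterate is $\hat x$. Since $q^Tz<0$ gives $z_2<z_1$, we have
$$
s\mu^2=(z_1+cz_2)^2\ge z_1^2+cz_2^2>C^2,
$$
as required.
\end{IEEEproof}

\medskip
We can now prove the theorems.

\begin{IEEEproof}[Proof of Theorems~\ref{thm:l1} and~\ref{thm:sharp}]
For Theorem~\ref{thm:sharp}(i), let $\e=1$, $|S|=s$, $\Phi=\sqrt{1-\delta}\,I$, $x=\mu\one_S$ and $e=-\one_S/\sqrt s$. The vector $\hat x=(\mu-C_0(\delta)/\sqrt s)\one_S$ has residual $r=\one_S/\sqrt s$. By $(*)$ it is the unique solution of $(WL_1)$ whenever the weights are constant on $S$. By induction every iterate equals $\hat x$.

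This example and Lemma~\ref{lem:real} give $C_1(\delta)\ge\max\{C_0(\delta),K(\delta,1)\}$. Lemma~\ref{lem:step} with equal weights gives the reverse inequality. The rest of Theorem~\ref{thm:l1} follows from Lemma~\ref{lem:est} and the monotonicity in Lemma~\ref{lem:mono}. For $\delta>\delta_*$ we have $C_1(\delta)=K(\delta,1)$, so Theorem~\ref{thm:sharp}(ii) follows from Lemma~\ref{lem:real}.
\end{IEEEproof}

\medskip
The matrices in these examples are injective, but this is not essential. One may append, as a second diagonal block, any wide matrix with the same restricted isometry parameters, and pad $x$ and $e$ with zeros. All minimizers vanish on the new coordinates, so the conclusions persist with $m\ll d$.

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We show by induction that
\begin{equation}\label{eq:ind}
\|\hat x^{(j)}-x\|_2\le C_1(\delta)\e=\eta\sqrt s\qquad(1\le j\le k+1),
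\end{equation}
and that the last step yields~\eqref{eq:main}. The case $j=1$ is the definition of $C_1$. Assume~\eqref{eq:ind} for some $j\le k$, and write $h=\hat x^{(j)}-x$ and $a=a_j$. Rescaling the next weights does not change the minimizers, so we take $w_i=a/(a+|x_i+h_i|)$. Put $\eta_1=\|h_S\|_2/\sqrt s$ and $\eta_2=\|h_{S^c}\|_2/\sqrt s$, so that $\eta_1^2+\eta_2^2\le\eta^2$. For $J\subset S^c$ with $|J|=s$, the inequalities of Cauchy--Schwarz and Jensen give
\begin{equation}\label{eq:off}
\frac{\|w_J\|_2}{\sqrt s}\ge\frac1s\sum_{i\in J}\frac a{a+|h_i|}\ge\frac a{a+\eta_2}.
\end{equation}

By Lemma~\ref{lem:step} and Theorem~\ref{thm:l1}, the induction continues if~\eqref{eq:ratio} holds with $\omega=1$. By Lemmas~\ref{lem:step}, \ref{lem:mono} and~\ref{lem:est}(i), the next error is at most $C_0(\delta)\e$ if~\eqref{eq:ratio} holds with $\omega=3/4$. In cases (a) and (b) we check the former at every step, and the latter when $a\le\mu/2$.

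(a) For $i\in S$,
$$
a(a+\mu)\le a(a+|x_i+h_i|+|h_i|)\le(a+|x_i+h_i|)(a+|h_i|).
$$
So $w_i\le(a+|h_i|)/(a+\mu)$, and $\|w_S\|_2/\sqrt s\le(a+\eta_1)/(a+\mu)$. Also $(a+\eta_1)(a+\eta_2)\le(a+\eta/\sqrt2)^2$. By~\eqref{eq:off}, condition~\eqref{eq:ratio} holds with
$$
\omega=\frac{a+\sqrt2\,\eta+\eta^2/(2a)}{a+\mu}.
$$
Since $a\ge\eta$ and $\mu\ge3\eta$, we have $\omega\le1$. The inequality $\omega\le3/4$ is equivalent to $a+2\eta^2/a+4\sqrt2\,\eta\le3\mu$. Here $4\sqrt2\,\eta\le2\mu$. The convex function $a+2\eta^2/a$ is at most $\mu$ at $a=\eta$ and at $a=\mu/2$, and hence between these points. So $\omega\le3/4$ when $a\le\mu/2$.

(b) For $i\in S$ we have $|x_i+h_i|\ge\mu-\|h_S\|_2>0$. By~\eqref{eq:off}, condition~\eqref{eq:ratio} holds with
$$
\omega=\frac{a+\|h_{S^c}\|_2}{a+\mu-\|h_S\|_2}.
$$
Since $\|h\|_2\le\mu/2$, we have $\omega\le1$. If $a\le\mu/2$, then $a+3\|h_S\|_2+4\|h_{S^c}\|_2\le a+5\|h\|_2\le3\mu$, which gives $\omega\le3/4$.

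When $\delta<\delta_*$, \eqref{eq:ind} already implies~\eqref{eq:main}, so $a_k\le\mu/2$ is not needed in either case.

(c) By Lemma~\ref{lem:mono} there is $\omega_\delta>1$ with $K(\delta,\omega_\delta)\le C_0(\delta)=C_1(\delta)$. Since all $w_i\le1$, \eqref{eq:off} shows that~\eqref{eq:ratio} holds with $\omega=1+\eta/a$. This is at most $\omega_\delta$ if $B(\delta)\ge C_0(\delta)/(\omega_\delta-1)$. Lemma~\ref{lem:step} then bounds the next error by $C_0(\delta)\e$. For $\delta\le1/2$, Lemmas~\ref{lem:mono} and~\ref{lem:est}(i) allow $\omega_\delta=5/4$, and $4C_0(\delta)\le8\sqrt2<12$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:arb}]
By~\cite[Proposition 3.5]{NT}, the upper restricted isometry bound on $s$-sparse vectors implies $\|\Phi v\|_2\le\sqrt{1+\delta}\,(\|v\|_2+\|v\|_1/\sqrt s)$ for all $v$. Taking $v=x-x_s$ gives $\|u-\Phi x_s\|_2\le\e_0$. Apply Theorem~\ref{thm:main} to $x_s$ and use the triangle inequality.
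\end{IEEEproof}

\section{Numerical Values and Convergence}

Table~\ref{tab} compares the guarantees. Its entries are evaluated from the formulas above and are not experimental. The last entry uses $C_1(0.7)<34$, which follows from~\eqref{eq:up}. By~\eqref{eq:limit}, near $1/\sqrt2$ Theorem~\ref{thm:CZ} overestimates the worst-case error of the standard method by a factor of about $14.6$, although its order of growth is correct.

\begin{table}[ht]
\caption{Error constants and sufficient lower bounds on $\mu/\e$, rounded.}\label{tab}
\centering
\begin{tabular}{c|ccc|cc}
&\multicolumn{3}{c|}{Error divided by $\e$}&\multicolumn{2}{c}{Lower bound on $\mu/\e$}\\
$\delta$&Theorem~\ref{thm:CZ}&Theorem~\ref{thm:N}&Theorem~\ref{thm:main}&Theorem~\ref{thm:N}&Theorem~\ref{thm:main}\\ \hline
0.2&4.32&4.05&2.24&17&none\\
0.4&7.71&4.06&2.58&276&none\\
0.5&11.8&--&2.83&--&none\\
0.6&23.6&--&3.16&--&none\\
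0.7&367&--&3.65&--&$102/\sqrt s$
\end{tabular}
\end{table}

Theorem~\ref{thm:main} does not require the iterates to converge. With a constant stability parameter satisfying (a), (b) or (c), the bound~\eqref{eq:main} holds from the second iterate on, and hence at every limit point. By Theorem~\ref{thm:sharp}(i), later iterations cannot improve the worst-case constant, though they may help on particular instances.

Two questions remain. We have characterized $\delta_*$ by a planar extremal problem, but have located it only in $(0.6,0.64]$. For $\delta>\delta_*$, the least factor that can replace $3$ in the assumption $\mu\ge3\eta$ lies between $1$ and $3$, and we have not determined it.

\end{document}
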